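\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\energy}{\mathcal{E}}
\newcommand{\feas}{\mathcal{X}}

\begin{document}
\title[An order barrier for the Physarum dynamics]{An Order Barrier for Tame, Positive-Weight\\ Runge--Kutta Discretizations\\ of the Physarum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Physarum dynamics is a system of differential equations that solves linear programs with positive costs. Bonifaci proved that from a feasible start it reaches relative accuracy $\eps$ in time $6\Phi/\eps$, where $\Phi$ is an entropy-like potential. He suggested that a more accurate discretization than Euler's, such as a Runge--Kutta method, might be similarly efficient. We study this question for Runge--Kutta methods with positive weights and nodes in $[0,1]$, whose stages stay positive and feasible. For every such method of order at least two, explicit or implicit, we construct linear programs with $O(L)$ variables on which the dynamics needs time at most $9/\eps$, while $2^L$ steps of the method leave the cost above $1.99$ times the optimum. Step sizes up to $2^L$ may be chosen adaptively. We assume that the steps are tame: at each stage, the step size times the relative growth rate of any variable is at most $2^L$.

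The lower bound holds whenever the underlying quadrature rule puts weight more than $t$ on some interval $[0,t]$. This condition is sharp. Every other such rule belongs to a tame first-order method that needs at most $\lceil 6\Phi/\eps\rceil$ steps on every instance.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
A differential equation that solves an optimization problem quickly does not yet give a fast algorithm. The equation has to be discretized, and the number of steps can be much larger than the elapsed time. The usual remedy in numerical analysis is a method of higher order, made implicit if the equation is stiff.

The \emph{Physarum dynamics} is a natural test of this remedy. It originates in a model of the slime mold \emph{Physarum polycephalum} \cite{TKN} and was later extended to linear programming (LP) \cite{JZ,SV}. The known step bounds for its Euler discretization depend polynomially on the costs and on the subdeterminants of the constraint matrix \cite{SV,BBKKM}. Bonifaci \cite{Bon} showed that the continuous dynamics, started at a feasible point, has no such dependence. He conjectured that some discretization is comparably efficient, and he raised the possibility that the extra accuracy of a Runge--Kutta method is what is needed.

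We show that, within a large class of Runge--Kutta discretizations, accuracy is instead an obstacle. The class consists of the methods with positive weights and nodes in $[0,1]$, run with steps that are tame in the sense defined below and at most exponentially long. In this class every method of order two or more can need exponentially many steps to cover a constant amount of time. Certain first-order methods, among them implicit Euler, match the continuous bound.

\subsection{The Physarum dynamics and Runge--Kutta steps}
\label{sec:defs}
Let $\vec A\in\Real^{N\times E}$ have full row rank, and let $\vec b\in\Real^N$ and $\vec c\in\Real^E_{>0}$. The linear program is
\begin{equation}
\label{eq:LP}
\min\ \cost(\vec x):=\vec c\tp\vec x\qquad\text{s.t. } \vec A\vec x=\vec b,\quad \vec x\ge\vec 0 .
\end{equation}
We write $\vec x^*$ for an optimal solution, assumed nonzero, and $\opt$ for its cost. The set of feasible points with all coordinates positive is $\feas$. For $\vec x>\vec 0$, let $\vec C$ be the diagonal matrix with entries $x_e/c_e$, and let $\vec p$ solve $\vec A\vec C\vec A\tp\vec p=\vec b$. The directed Physarum dynamics is
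\[
\dot{\vec x}=\vec F(\vec x):=\vec C\vec A\tp\vec p-\vec x .
\]
The potential of \cite{Bon} can be written as
\begin{equation}
\label{eq:phi}
\Phi(\vec x)=2\ln\frac{\cost(\vec x)}{\opt}+\sum_{e\in E}\frac{c_ex_e^*}{\opt}\ln\frac{x_e^*}{x_e}.
\end{equation}
It equals $\ln(\cost(\vec x)/\opt)$ plus the relative entropy between the distributions $(c_ex^*_e/\opt)_e$ and $(c_ex_e/\cost(\vec x))_e$. Our benchmark is the following result.

\begin{theorem}[{\cite[Theorem 1.1]{Bon}}]
\label{thm:bon}
If $\vec x(0)=\vec s\in\feas$ and $0<\eps\le1$, then $\vec x(t)$ is feasible for all $t\ge0$, and $\cost(\vec x(t))\le(1+\eps)\opt$ for all $t\ge6\Phi(\vec s)/\eps$.
\end{theorem}

A \emph{tableau} with $\nu$ stages consists of a matrix $(\alpha_{il})\in\Real^{\nu\times\nu}$ and of weights $\beta_1,\dots,\beta_\nu$ that sum to $1$. Its nodes are $\gamma_i:=\sum_l\alpha_{il}$. A \emph{step} from $\vec x\in\feas$, of size $h>0$ and tolerance $\zeta\ge0$, consists of stages $\vec X_1,\dots,\vec X_\nu\in\feas$ and a new iterate $\vec x'\in\feas$ with
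\begin{equation}
\label{eq:rk}
\Big\|\vec X_i-\vec x-h\sum_l\alpha_{il}\vec F(\vec X_l)\Big\|_\infty\le\zeta,\qquad
\Big\|\vec x'-\vec x-h\sum_l\beta_l\vec F(\vec X_l)\Big\|_\infty\le\zeta .
\end{equation}
The step is \emph{exact} if $\zeta=0$. The points must be positive because that is the domain of the dynamics. For exact steps, feasibility follows from $\vec A\vec F(\vec x)=\vec b-\vec A\vec x$, unless $-1/h$ is an eigenvalue of $(\alpha_{il})$. A \emph{run} is a sequence of consecutive steps.

We call a tableau \emph{positive} if $\beta_i>0$ and $0\le\gamma_i\le1$ for all $i$. The entries $\alpha_{il}$ may have either sign. The classical fourth-order method and all Gauss, Radau and Lobatto methods are positive \cite{HW}. The \emph{spread} of a positive tableau is $\max_{i,l}|\alpha_{il}|/\beta_l$, and its \emph{lead} is
\[
\max_i\Big(\sum_{l:\,\gamma_l\le\gamma_i}\beta_l-\gamma_i\Big)\ \ge\ 0 .
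\]
The lead measures how far the accumulated weight gets ahead of time. It is $1$ for explicit Euler, $1/2$ for the implicit midpoint rule, and $0$ for implicit Euler.

Finally, a step is \emph{$\Gamma$-tame} if $h\vec F(\vec X_i)\le\Gamma\vec X_i$ coordinatewise for every $i$. This limits growth rates only, so variables may decay arbitrarily fast. It is analogous to the one-sided step size conditions under which implicit stage equations are known to be uniquely solvable \cite[Section IV.14]{HW}, but we allow $\Gamma$ to be exponentially large. Every exact implicit Euler step is $1$-tame.

\subsection{Our contribution}
The main result is a lower bound for positive tableaux with positive lead.

\begin{theorem}
\label{thm:main}
Fix $\Lambda\ge1$ and $\delta\in(0,1]$. For every sufficiently large integer $L$ there are an instance of \eqref{eq:LP} with $O(L)$ variables and a point $\vec s\in\feas$, all given by rationals of $O(L^2)$ bits, with the following properties.
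\begin{enumerate}
\item[(a)] $\Phi(\vec s)\le3/2$. Hence, for $0<\eps\le1$, the dynamics is $(1+\eps)$-optimal from time $9/\eps$ on.
\item[(b)] Consider a run of at most $2^L$ steps from $\vec s$. Suppose that each step uses a positive tableau with spread at most $\Lambda$ and lead at least $\delta$, has size at most $2^L$ and tolerance $2^{-4L}$, and is $2^L$-tame. Then the last iterate has cost greater than $1.99\,\opt$.
\end{enumerate}
\end{theorem}

The step size, the tableau and the solution of \eqref{eq:rk} may be chosen anew in each step, with full knowledge of the instance. The iterates need not stay near the continuous trajectory. A positive tableau of order at least two has lead at least $1/(2\nu)$ (Lemma~\ref{lem:order}), so the theorem applies to every such tableau.

The lead depends only on the weights and nodes. As a condition on these, it cannot be weakened.

\begin{theorem}
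\label{thm:converse}
For any positive weights and nodes in $[0,1]$ with lead zero, there is a tableau with these weights and nodes such that the following holds for every instance of \eqref{eq:LP} and every $\vec s\in\feas$. Exact steps of size $1/2$ exist, are unique, and are $(1/\min_i\beta_i)$-tame. For $0<\eps\le1$, the $k$-th iterate has cost at most $(1+\eps)\opt$ for all $k\ge6\Phi(\vec s)/\eps$.
\end{theorem}

For example, the one-stage method with node $\gamma\in[0,1]$ has lead $1-\gamma$. It matches Theorem~\ref{thm:bon} when $\gamma=1$, and it falls under Theorem~\ref{thm:main} for every $\gamma<1$. Note that Theorem~\ref{thm:converse} counts steps only: each of its stages is a logarithmic barrier problem.

For two familiar families and exact steps, a much simpler instance removes some hypotheses of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:simple}
Fix a tableau. For every sufficiently large $L$ there are an instance with four variables and $O(L)$-bit data, and a start with $\Phi(\vec s)\le3/2$, on which every run of at most $2^L$ exact steps ends at cost greater than $1.99\,\opt$, provided that one of the following holds.
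\begin{enumerate}
\item[(a)] The tableau is positive, and it is explicit or a collocation method other than implicit Euler. The steps need not be tame or of bounded size.
\item[(b)] The tableau is explicit, with nonnegative nodes and weights of any sign, and the steps are $2^L$-tame.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:simple} rests on a single rapidly decaying variable, and this mechanism does not give an order barrier. On the equation $\dot y=-zy$ with $y(0)=h=1$, the second-order Lobatto IIIC method has stages $(1+z)/(1+z+z^2/2)$ and $1/(1+z+z^2/2)$, and it returns the second one. Both are positive for all $z>0$.

We do not know whether tameness can be dropped from Theorem~\ref{thm:main}. Our results also say nothing about implicit methods with nonpositive weights, or about methods applied after a nonlinear change of variables.

\subsection{Related work}
Straszak and Vishnoi \cite{SV} analyzed the explicit Euler discretization for LPs, and Becker et al.~\cite{BBKKM} improved their bounds. The latter paper also proves a lower bound on the number of Euler steps needed to approach the optimal set. That bound is proportional to $1/h$, so it bounds the elapsed time. In our instances the time needed is constant, and the whole loss is due to discretization. Lee and Vempala \cite[Section 5.3]{LV} use the dynamics to illustrate a high-order collocation solver, and Facca and Benzi \cite{FB} use implicit Euler steps for an undirected variant.

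The closest precursor of our barrier is the theorem of Bolley and Crouzeix \cite{BC}: a method that preserves positivity for all linear parabolic problems and all step sizes has order at most one. See also Kraaijevanger \cite{Kra}. These results show that a long step fails from some state of some system. We need one gradient system of small dimension on which long steps fail from every state reached during an exponentially long adaptive run.

Our instance folds a signal repeatedly by absolute values. This device is familiar from the tent map, and from the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski \cite{BN}. Interior paths with exponentially many turns appear in the work of Megiddo and Shub \cite{MS} and of Allamigeon et al.~\cite{ABGJ}. The implicit Euler step for $\vec F$ is an entropy-like proximal step in the sense of Eggermont \cite{Egg} and of Iusem, Svaiter and Teboulle \cite{IST}. Theorem~\ref{thm:converse} combines this observation with the potential of \cite{Bon}. Its role is to show that Theorem~\ref{thm:main} is sharp.

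\subsection{Organization of the paper}
Section~\ref{sec:basic} explains the idea and collects elementary facts. Section~\ref{sec:instance} constructs the hard instance and estimates its vector field. Section~\ref{sec:lower} proves Theorem~\ref{thm:main}. Sections~\ref{sec:converse} and~\ref{sec:simple} prove Theorems~\ref{thm:converse} and~\ref{thm:simple}.

\section{Basic properties of the discretizations}
\label{sec:basic}
\subsection{Notation}
At a point $\vec x\in\feas$, the \emph{rate} of coordinate $e$ is $\rho_e:=F_e/x_e$, and the energy is $\energy:=\vec b\tp\vec p\ge0$. For an affine function $f$ we write $\dot f:=\nabla f\tp\vec F$. The \emph{points} of a step are its two iterates and its stages. For a positive tableau, the \emph{variation} of $f$ in a step is
\[
V(f):=\sum_i\beta_i\,|h\dot f(\vec X_i)| .
\]
We put $Q:=2^L$. Asymptotic notation refers to $L\to\infty$. The implied constants depend only on $\Lambda$ and $\delta$ or, in Section~\ref{sec:simple}, on the tableau.

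\subsection{Intuition: a single kink}
Suppose that two variables obey $y^+-y^-=t-z$, where $t$ is time, and that the cost pushes both down strongly. Then $y^+$ stays near $0$ until the kink at $t=z$, and afterwards grows with slope at most $1$.

Take a step of size $h$ in which the kink occurs after a fraction $\vartheta$ of the step. Only stages with $\gamma_i>\vartheta$ see $y^+$ grow, so $y^+$ gains at most $h\sum_{\gamma_i>\vartheta}\beta_i$. For $y^-$ to remain positive, $y^+$ must gain $(1-\vartheta)h$. When the lead is positive, these two requirements conflict for a whole interval of values of $\vartheta$. We use $O(L)$ variables to place exponentially many kinks, so that every step that is not tiny meets one at a forbidden position.

\subsection{Basic properties}
\begin{lemma}
\label{lem:identities}
At every $\vec x\in\feas$ we have $\vec A\vec F=\vec 0$ and
\begin{gather}
\label{eq:ohm} c_e(1+\rho_e)=(\vec A\tp\vec p)_e\quad\text{for all } e\in E,\\
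\label{eq:pairing} \sum_e c_ef_e\rho_e=\energy-\cost(\vec f)\quad\text{whenever }\vec A\vec f=\vec b,\\
\label{eq:descent} \vec c\tp\vec F=\energy-\cost(\vec x)=-\sum_e c_eF_e^2/x_e .
\end{gather}
\end{lemma}
\begin{proof}
The first claim and \eqref{eq:ohm} follow from the definitions of $\vec F$ and $\vec p$. Multiplying \eqref{eq:ohm} by $f_e$ and summing gives \eqref{eq:pairing}. Doing the same with $x_e$ and with $F_e$ gives \eqref{eq:descent}.
\end{proof}

\begin{lemma}
\label{lem:order}
A positive tableau with $\nu$ stages and order at least two has lead at least $1/(2\nu)$.
\end{lemma}
\begin{proof}
Sort the nodes increasingly and put $B_i:=\beta_1+\dots+\beta_i$. The lead is at least $\max_i(B_i-\gamma_i)$. Order two requires $\sum_i\beta_i\gamma_i=\frac12$, whereas $\sum_i\beta_iB_i=\frac12+\frac12\sum_i\beta_i^2$. Hence $\sum_i\beta_i(B_i-\gamma_i)\ge1/(2\nu)$.
\end{proof}

With positive weights, one-sided bounds on a derivative control all the stages, whichever solution of \eqref{eq:rk} is chosen.

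\begin{lemma}
\label{lem:var}
Consider a step of tolerance $\zeta$ with a positive tableau of spread at most $\Lambda$, where $\Lambda\ge1$. Let $f$ be affine with $\|\nabla f\|_1\le2$.
\begin{enumerate}
\item[(a)] $|f(\vec X_i)-f(\vec x)|\le\Lambda V(f)+2\zeta$ for all $i$.
\item[(b)] Suppose that $h\dot f(\vec X_i)\le a_i$ and $a_i\ge0$ for all $i$, and let $\bar a:=\sum_i\beta_ia_i$. Then
\[
f(\vec x')\le f(\vec x)+\bar a+2\zeta,\qquad V(f)\le2\bar a+f(\vec x)-f(\vec x')+2\zeta .
\]
\item[(c)] Suppose that $f\ge0$ on $\feas$, and that $h\dot f\le-af+4\zeta$ at all stages, where $0\le a\le1$. Then $f(\vec x')\le e^{-a/(2\Lambda)}f(\vec x)+18\Lambda\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) and the first bound in (b) follow from \eqref{eq:rk}. For the second bound, use $|h\dot f(\vec X_i)|\le2a_i-h\dot f(\vec X_i)$.

For (c), let $\Delta:=f(\vec x)-f(\vec x')$. By (b), $V(f)\le\Delta+10\zeta$, so by (a), $f(\vec X_i)\ge f(\vec x)-\Lambda\Delta-12\Lambda\zeta$. Moreover $\Delta\ge a\sum_i\beta_if(\vec X_i)-6\zeta$. Together these give $(1+a\Lambda)\Delta\ge af(\vec x)-18\Lambda\zeta$. The claim follows because $1\le1+a\Lambda\le2\Lambda$.
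\end{proof}

In both of our instances, half of the initial cost sits on one unconstrained variable.

\begin{lemma}
\label{lem:payload}
Let $v$ be a variable whose column in $\vec A$ is zero, with initial value $1$. Consider a run of at most $Q$ steps, with sizes and tolerance $O(Q^{-2})$, in which $\sum_l|\alpha_{il}|$ and $\sum_l|\beta_l|$ are $O(1)$. Then the run ends with $v=1+O(1/Q)$.
\end{lemma}
\begin{proof}
We have $\dot v=-v$. In a step starting from the value $v$, the largest stage value $\bar v$ satisfies $\bar v\le v+\zeta+O(h)\bar v$, so $\bar v\le2(v+\zeta)$. The step therefore changes $v$ by $O(Q^{-2})(1+v)$.
\end{proof}

\section{An instance with exponentially many kinks}
\label{sec:instance}
Put $\theta:=\delta/4$. Fix a constant $D$ and then an odd integer $M$ such that
\begin{equation}
\label{eq:constants}
D\ge4000\Lambda,\qquad 400\Lambda\,e^{-D/(4\Lambda)}\le\theta/8,\qquad M\ge2D/\theta .
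\end{equation}
The parameters that depend on $L$ are
\begin{gather*}
d:=5L,\qquad \zeta:=Q^{-4},\qquad T:=Q^3,\qquad U:=Q^8,\qquad K:=Q^{36},\\
\psi_0:=K^{-d}Q^{-40},\qquad c_0:=U\psi_0,\\
\psi_j:=8^{-j}Q^{-6}\psi_0,\qquad c_j:=K^{-j}\psi_j\qquad(1\le j\le d).
\end{gather*}

The instance has variables $v$ and $w$ of cost $1$, and a variable $u$ of cost $c_0$. For each \emph{chain} $m\in\{0,\dots,M-1\}$ and each \emph{level} $j\in\{1,\dots,d\}$, it has two variables $y^+_{m,j}$ and $y^-_{m,j}$ of cost $c_j$. With the offsets $\omega_m:=T/4+mT/(2M)$, define the affine functions
\begin{gather*}
\tau:=U-u,\qquad \sigma_{m,0}:=\tau+\omega_m,\qquad \sigma_{m,j}:=y^+_{m,j}+y^-_{m,j},\\
g_{m,j}:=y^+_{m,j}-y^-_{m,j},\qquad \Psi:=\psi_0u+\sum_{m}\sum_{j\ge1}\psi_j\sigma_{m,j}.
\end{gather*}
The constraints are
\begin{align}
\label{eq:fold} g_{m,j}&=\sigma_{m,j-1}-T2^{-j}\qquad\text{for all }m\text{ and }1\le j\le d,\\
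\label{eq:meter} w+c_0u+\sum_{m}\sum_{j\ge1}c_j\sigma_{m,j}&=1+\Psi .
\end{align}
They are triangular in the variables $y^+_{m,j}$ and $w$, so $\vec A$ has full row rank. On the feasible region,
\begin{equation}
\label{eq:cost}
\cost=v+1+\Psi .
\end{equation}
The function $\tau$ will act as a clock, which each chain folds $d$ times. Constraint \eqref{eq:meter} gives level $j$ an effective price $\psi_j$ far above its own cost $c_j$, and this makes the level react quickly. We omit the index $m$ when the chain is fixed.

The start $\vec s$ has $v=1$ and $u=U$. Level by level, \eqref{eq:fold} determines $g_j$, and we set $y_j^\pm:=\max\{\pm g_j,0\}+\zeta$. Then \eqref{eq:meter} determines $w$. We have $\sigma_j\le T+2d\zeta$, so $\Psi(\vec s)\le2\psi_0U$.

Note that $\psi_j\ge Q^{-21}\psi_0$ and $c_j\le\psi_j$ for $j\ge1$. Therefore, whenever the constraints hold and $u,y_j^\pm\ge0$,
\begin{equation}
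\label{eq:apriori}
\Psi=O(\psi_0U)\quad\Longrightarrow\quad u=O(U),\quad \sigma_j\le Q^{30}\ \ (j\ge1),\quad w=1+o(1).
\end{equation}
In particular $\vec s\in\feas$. There are $2Md+3=O(L)$ variables, and all numbers have $O(L^2)$ bits.

\begin{lemma}
\label{lem:phi}
We have $\opt=1+o(1)$ and $\Phi(\vec s)\le2\ln2+o(1)$.
\end{lemma}
\begin{proof}
By \eqref{eq:cost}, an optimal solution has $v=0$ and $\Psi\le\Psi(\vec s)=o(1)$. So $\opt=1+o(1)$ and $\cost(\vec s)=2+o(1)$. In the sum in \eqref{eq:phi}, the term of $v$ vanishes, and the term of $w$ is $o(1)$ by \eqref{eq:apriori}. The other coordinates of $\vec x^*$ have total cost at most $U\Psi(\vec s)\le1/Q$, and they satisfy $x^*_e/s_e\le Q^{34}$. They contribute at most $O(L/Q)$.
\end{proof}

Until the end of Section~\ref{sec:lower}, fix a run as in Theorem~\ref{thm:main}(b). The next lemma contains all that we need about the clock and the chains. Its proof is the only place where tameness is used.

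\begin{lemma}
\label{lem:field}
At every stage of a step of size $h$, the following hold for all chains and levels.
\begin{enumerate}
\item[(a)] $|h\dot\tau-h|\le\zeta$.
\item[(b)] Each of $h\dot y_j^+$, $h\dot y_j^-$ and $h\dot\sigma_j$ is at most $|h\dot\sigma_{j-1}|+\zeta$.
\item[(c)] If $|g_j|\ge Q^{-3}$ and $y$ is the smaller of $y_j^+$ and $y_j^-$, then $h\dot y\le-Q^2hy+2\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Bounds on the stages.} Since $\dot v=-v$, equations \eqref{eq:descent} and \eqref{eq:cost} give
\[
-\dot\Psi=S:=\sum_{e\ne v}c_eF_e^2/x_e\ge0 .
\]
Apply Lemma~\ref{lem:var}(a,b) to the nonnegative function $\Psi/\psi_0$, with $a_i=0$. It shows that $\Psi=O(\psi_0U)$ at all iterates and stages, so the bounds in \eqref{eq:apriori} hold there.

Each coefficient of $\Psi$ is at most $K^d$ times the cost of its variable. By the Cauchy--Schwarz inequality, $S=-\dot\Psi\le(K^d\Psi)^{1/2}S^{1/2}$. Thus $w\rho_w^2\le S\le K^d\Psi=O(Q^{-32})$, and so
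\begin{equation}
\label{eq:rhow}
|\rho_w|\le Q^{-15}.
\end{equation}

\emph{The multipliers.} Let $p_j=p_{m,j}$ be the entry of $\vec p$ for the constraint \eqref{eq:fold}, written with all variables on the left, and let $p_{d+1}:=0$. By \eqref{eq:ohm} for $w$, the entry for \eqref{eq:meter} is $1+\rho_w$. For $y_j^\pm$ and $u$, equation \eqref{eq:ohm} then reads
\begin{gather}
\label{eq:rates}
\rho_j^\pm=-\kappa_j\pm\frac{p_j}{c_j},\qquad\text{where}\quad c_j\kappa_j:=\psi_j+(\psi_j-c_j)\rho_w+p_{j+1},\\
\label{eq:clock}
\dot\tau=-u\rho_u=\frac uU\Big(1-\frac1{\psi_0}\sum_mp_{m,1}-(U-1)\rho_w\Big).
\end{gather}
Tameness gives $h\rho_j^\pm\le Q$ for both signs. Hence
\[
h|p_j|\le hc_j\kappa_j+Qc_j\le h|p_{j+1}|+\tfrac54h\psi_j+Qc_j .
\]
By downward induction on $j$, we get $h|p_j|\le2h\psi_j+2Qc_j$. Using this for $p_{j+1}$ in the definition of $\kappa_j$ gives
\begin{equation}
\label{eq:kappa}
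\tfrac12K^jh-Q^{-35}\le h\kappa_j\le\tfrac32K^jh+Q^{-35}.
\end{equation}

\emph{Proof of (a).} Since $h\le Q$, we have $h|p_{m,1}|\le4Q\psi_1\le Q^{-5}\psi_0$. By \eqref{eq:rhow} and \eqref{eq:clock}, $h\dot\tau=(u/U)(h+O(Q^{-5}))$. This is $O(Q)$ at every stage of the run, so $\tau=O(Q^2)$ at all iterates and stages. Therefore $u/U=1+O(Q^{-6})$, and $h\dot\tau=h+O(Q^{-5})$.

\emph{Proof of (b).} We know that $\rho_j^++\rho_j^-=-2\kappa_j$ and $\dot y_j^+-\dot y_j^-=\dot\sigma_{j-1}$. Solving these two equations gives
\begin{equation}
\label{eq:ydot}
\dot y_j^\pm=\pm\frac{y_j^\pm}{\sigma_j}\dot\sigma_{j-1}-2\kappa_j\frac{y_j^+y_j^-}{\sigma_j},\qquad
\dot\sigma_j=\frac{g_j}{\sigma_j}\dot\sigma_{j-1}-4\kappa_j\frac{y_j^+y_j^-}{\sigma_j}.
\end{equation}
Since $4y_j^+y_j^-/\sigma_j\le\sigma_j\le Q^{30}$ and $h\kappa_j\ge-Q^{-35}$, part (b) follows.

\emph{Proof of (c).} By \eqref{eq:kappa} and \eqref{eq:ydot}, $|h\dot\sigma_j|\le|h\dot\sigma_{j-1}|+\frac32Q^{30}K^jh+Q^{-5}$. Starting from (a), we obtain $|h\dot\sigma_j|\le2Q^{30}K^jh+2\zeta$ for $0\le j\le d$. In the situation of (c) we have $\sigma_j\ge Q^{-3}$ and $y\le\sigma_j/2$, so \eqref{eq:ydot} yields
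\[
h\dot y\le2Q^{33}K^{j-1}hy+\zeta-\tfrac12K^jhy+Q^{-5}\le-Q^2hy+2\zeta .\qedhere
\]
\end{proof}

\section{The lower bound on the number of steps}
\label{sec:lower}
Let step $k$ of the run go from $\vec x_k$ to $\vec x_{k+1}$ and have size $h_k$. Put $t_k:=\sum_{k'<k}h_{k'}\le Q^2$ and $H:=\max_kh_k$. We will prove that $H<Q^{-2}$. Suppose, for a contradiction, that
\begin{equation}
\label{eq:H}
H\ge Q^{-2}.
\end{equation}
Then $dQ\zeta=o(H)$, so errors of size $O(\zeta)$ stay negligible even when summed over all steps and levels. By Lemma~\ref{lem:field}(a), the iterates and the stages of step $k$ satisfy
\begin{equation}
\label{eq:tau}
\tau(\vec x_k)=t_k+o(H),\qquad \tau(\vec X_i)=t_k+\gamma_ih_k+o(H).
\end{equation}
Since the nodes lie in $[0,1]$, the clock is within $o(H)$ of $[t_k,t_{k+1}]$ at all points of step $k$.

Fix a chain $m$. The \emph{kinks} of level $j$ are the elements of
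\[
Z_j:=\{t\in\Real:\ t+\omega_m\text{ is an odd multiple of }T2^{-j}\}.
\]
The ideal values of the chain are $\hat\sigma_0(t):=t+\omega_m$, $\hat g_j:=\hat\sigma_{j-1}-T2^{-j}$ and $\hat\sigma_j:=|\hat g_j|$. We only use them for $|t|<T/4$, where $0<t+\omega_m<T$. There, by induction on $j$, we have $|\hat g_j(t)|=\dist(t,Z_j)$, and $\hat g_j$ changes sign at each kink.

Define the \emph{residuals}
\[
r_j:=\sigma_j-|g_j|=2\min\{y_j^+,y_j^-\},\qquad R_j:=\sum_{1\le j'<j}r_{j'} .
\]
Since $|\sigma_j-\hat\sigma_j(\tau)|\le r_j+|g_j-\hat g_j(\tau)|$, the constraints \eqref{eq:fold} imply
\begin{equation}
\label{eq:ideal}
|g_j-\hat g_j(\tau)|\le R_j .
\end{equation}

Choose $\ell$ so that $P:=T2^{-\ell}$ lies in $[DH,2DH)$. Since $Q^{-2}\le H\le Q$, we have $2\le\ell\le d$. From now on we consider only levels $j\le\ell$. The sets $Z_1,\dots,Z_\ell$ are disjoint subsets of $-\omega_m+P\Int$, and together they contain all points of this lattice with $|t|<T/4$.

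The \emph{block} of a kink $z\in Z_j$ is the set of steps $k$ with $\dist([t_k,t_{k+1}],z)<\theta H$. These steps are consecutive, and their time intervals lie in $[z-2H,z+2H]$. A step in no block of level $j$ is \emph{clear} for level $j$. On the time interval of a clear step, $\hat g_j$ has constant sign. In such a step we write $y_j$ for $y_j^-$ if this sign is positive, and for $y_j^+$ otherwise.

The run may disturb a level when it passes a kink. The next lemma shows that the disturbance dies out before the following kink.

\begin{lemma}
\label{lem:track}
The following hold for every $j\le\ell$, with implied constants independent of $j$.
\begin{enumerate}
\item[(a)] If step $k$ is clear for level $j$, then $r_j=2y_j$ at all its points, and
\[
V(2y_j)\le r_j(\vec x_k)-r_j(\vec x_{k+1})+O(\zeta).
\]
\item[(b)] If step $k$ is in a block of level $j$, then $R_j\le\theta H/4$ at all its points. Moreover, there are numbers $\eta_i\ge0$ with
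\[
|h_k\dot\sigma_{j-1}(\vec X_i)|\le h_k+\eta_i,\qquad \sum_i\beta_i\eta_i\le R_j(\vec x_k)-R_j(\vec x_{k+1})+O(d\zeta).
\]
\item[(c)] At the first iterate of each block of level $j$, we have $r_j\le\theta H/4$.
\item[(d)] At all points of every step $k$,
\[
r_j\le100\Lambda H\exp\Big(-\frac{\dist(t_k,Z_j)}{2\Lambda H}\Big)+O(Q\zeta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, and first bound $R_j$. For $j=1$ it is zero. For $j>1$, let $\Delta$ be the distance from $t_k$ to $Z_1\cup\dots\cup Z_{j-1}$. The points of these sets nearest to $t_k$ are distinct elements of a lattice of spacing $P$. Summing (d) over $j'<j$ thus gives two geometric series of ratio less than $1/2$. At all points of step $k$, we get
\[
R_j\le400\Lambda He^{-\Delta/(2\Lambda H)}+O(dQ\zeta).
\]
If $\dist(t_k,Z_j)\le P/2$, then $\Delta\ge P/2$. By \eqref{eq:constants}, at all points of step $k$,
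\begin{equation}
\label{eq:R}
R_j\le P/8\ \text{ always},\qquad R_j\le\theta H/4\ \text{ if }\dist(t_k,Z_j)\le P/2 .
\end{equation}

\emph{Proof of (a).} At the points of a clear step, \eqref{eq:tau} gives $|\hat g_j(\tau)|\ge\theta H-o(H)$. If $\dist(t_k,Z_j)>P/2$, it also gives $|\hat g_j(\tau)|\ge P/2-2H$. In both cases, \eqref{eq:ideal} and \eqref{eq:R} show that $g_j$ has the sign that $\hat g_j$ has on $[t_k,t_{k+1}]$, and that $|g_j|\ge\theta H/2\ge Q^{-3}$. Hence $r_j=2y_j$.

By Lemma~\ref{lem:field}(c) and \eqref{eq:H}, the function $f=2y_j$ satisfies $h_k\dot f\le-(h_k/H)f+4\zeta$ at all stages. Lemma~\ref{lem:var}(b) now gives the bound on $V(2y_j)$. Parts (c) and (a) of that lemma also give
\begin{equation}
\label{eq:decay}
\begin{aligned}
r_j(\vec x_{k+1})&\le e^{-h_k/(2\Lambda H)}\,r_j(\vec x_k)+O(\zeta),\\
r_j(\vec X_i)&\le2\Lambda\,r_j(\vec x_k)+O(\zeta).
\end{aligned}
\end{equation}

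\emph{Proof of (b).} The bound on $R_j$ is in \eqref{eq:R}. A step in a block of level $j$ is clear for every level $j'<j$. For such a level, $\sigma_{j'}=\pm g_{j'}+2y_{j'}$, and so $|\dot\sigma_{j'}|\le|\dot\sigma_{j'-1}|+2|\dot y_{j'}|$. By Lemma~\ref{lem:field}(a), we may take $\eta_i:=\zeta+\sum_{j'<j}2|h_k\dot y_{j'}(\vec X_i)|$. The bound on $\sum_i\beta_i\eta_i$ follows from (a) for the levels $j'<j$.

\emph{Proof of (c).} We go through the blocks of level $j$ in order. Initially $r_j=2\zeta$, so by \eqref{eq:decay} we have $r_j=O(Q\zeta)$ at all points up to the start of the first block. Thus (c) holds for the first block.

Suppose that (c) holds for some block. At its first iterate, \eqref{eq:ideal} gives $\sigma_j=|g_j|+r_j\le3H$. The bounds in (b) telescope, so the sum of $V(\sigma_{j-1})$ over the block is at most $4H+\theta H/4+o(H)\le5H$. By Lemmas~\ref{lem:field}(b) and~\ref{lem:var}(b), we have $\sigma_j\le10H$ at all iterates of the block, and $V(\sigma_j)\le21H$ in each of its steps. Since $r_j\le\sigma_j$, Lemma~\ref{lem:var}(a) shows that within the block
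\begin{equation}
\label{eq:block}
r_j\le10H\ \text{ at the iterates},\qquad r_j\le32\Lambda H\ \text{ at the stages}.
\end{equation}
The clear steps between this block and the next have total length at least $2P-4H\ge P$. By \eqref{eq:decay}, the next block starts with $r_j\le10He^{-D/(2\Lambda)}+o(H)\le\theta H/4$.

\emph{Proof of (d).} In a block, $\dist(t_k,Z_j)\le2H$, so (d) follows from \eqref{eq:block} and $32e<100$. Clear steps with no earlier block have $r_j=O(Q\zeta)$. For any other clear step, the time from the end of the preceding block to $t_k$ is at least $\dist(t_k,Z_j)-2H$. Then (d) follows from \eqref{eq:decay}, \eqref{eq:block} and $20e<100$.

The additive error in (d) comes only from \eqref{eq:decay} at level $j$. Its constant therefore does not grow with $j$.
\end{proof}

We can now apply the single-kink argument to the longest step.

\begin{proposition}
\label{prop:short}
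Every step of the run has size less than $Q^{-2}$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:H}, and let $k$ be a step with $h_k=H$. Its tableau has lead at least $\delta$, so some node $\gamma$ satisfies
\begin{equation}
\label{eq:lead}
0\le\sum_{i:\,\gamma_i>\gamma}\beta_i\le1-\gamma-\delta .
\end{equation}

We have $\omega_m/P=2^{\ell-2}+m2^{\ell-1}/M$. Since $M$ is odd, these numbers run through all multiples of $1/M$ modulo $1$. Hence every multiple of $P/M$ in $(-T/4,T/4)$ is a kink of level at most $\ell$ in some chain. As $P/M\le\theta H$, we can choose a chain, a level $j\le\ell$ and a kink $z\in Z_j$ with
\[
t_k+(\gamma+\theta)H\le z\le t_k+(\gamma+2\theta)H .
\]
Then $z\in[t_k,t_{k+1}]$, and all earlier steps end at least $\theta H$ before $z$. So $k$ is the first step in the block of $z$.

Near $z$ we have $\hat g_j(t)=\pm(t-z)$. By \eqref{eq:ideal} and Lemma~\ref{lem:track}(b), the two variables of level $j$ can be named $y$ and $\bar y$ so that
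\begin{equation}
\label{eq:near}
|(y-\bar y)-(\tau-z)|\le\theta H/4\qquad\text{at all points of step }k .
\end{equation}

We first bound $y(\vec x_{k+1})$ from above. By \eqref{eq:tau} and \eqref{eq:near}, we have $\bar y-y\ge\theta H/2\ge Q^{-3}$ at $\vec x_k$ and at every stage with $\gamma_i\le\gamma$. Lemma~\ref{lem:track}(c) then gives $y(\vec x_k)\le\theta H/8$, and Lemma~\ref{lem:field}(c) gives $H\dot y\le2\zeta$ at these stages. At the remaining stages, Lemmas~\ref{lem:field}(b) and~\ref{lem:track}(b) give $H\dot y\le H+\eta_i+\zeta$, where $\sum_i\beta_i\eta_i\le\theta H/4+o(H)$. With \eqref{eq:lead}, we conclude that
\[
y(\vec x_{k+1})\le(1-\gamma-\delta+\theta/2)H .
\]

On the other hand, $\bar y(\vec x_{k+1})>0$. Thus \eqref{eq:tau} and \eqref{eq:near} give
\[
y(\vec x_{k+1})>t_k+H-z-\theta H/4-o(H)\ge(1-\gamma-5\theta/2)H .
\]
The two bounds imply $\delta<3\theta$, which contradicts $\delta=4\theta$.
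\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:phi} and Theorem~\ref{thm:bon}. For part (b), Proposition~\ref{prop:short} and Lemma~\ref{lem:payload} show that the run ends with $v=1+o(1)$. By \eqref{eq:cost}, its final cost is at least $2-o(1)$, while $\opt=1+o(1)$.
\end{proof}

\section{Methods with zero lead}
\label{sec:converse}
A quadrature rule with zero lead can be realized by a sequence of damped implicit Euler steps. We first analyze one such step.

\begin{lemma}
\label{lem:prox}
Let $\vec z\in\feas$ and $0<a'\le a\le1/2$. There is a unique $\vec X\in\feas$ with $\vec X=\vec z+a\vec F(\vec X)$. The point $\vec z':=\vec z+a'\vec F(\vec X)$ lies in $\feas$ and costs no more than $\vec z$. If $0<\eps\le1$ and $\cost(\vec z)\ge(1+\eps)\opt$, then $\Phi(\vec z')\le\Phi(\vec z)-a'\eps/3$.
\end{lemma}
\begin{proof}
The function $(1+a)\vec c\tp\vec X-\sum_ec_ez_e\ln X_e$ is strictly convex, and its sublevel sets in $\feas$ are compact. Its unique minimizer is characterized by the existence of a vector $\vec p$ with
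\[
(1+a)X_e-z_e=a\,(X_e/c_e)(\vec A\tp\vec p)_e\qquad\text{for all }e .
\]
Multiplying by $\vec A$ shows that such a $\vec p$ solves $\vec A\vec C\vec A\tp\vec p=\vec b$ at $\vec X$. The condition is therefore equivalent to $\vec X=\vec z+a\vec F(\vec X)$. The point $\vec z'$ is a convex combination of $\vec z$ and $\vec X$, so it lies in $\feas$.

Evaluate $\rho_e$ and $\energy$ at $\vec X$. By \eqref{eq:descent}, $\cost(\vec z)-\energy=(1+a)(\cost(\vec X)-\energy)\ge0$. With $\lambda:=\energy/\cost(\vec z)\in[0,1]$, we obtain
\[
\frac{\cost(\vec z')}{\cost(\vec z)}=1-\frac{a'}{1+a}(1-\lambda)\le1-\tfrac23a'(1-\lambda).
\]
Next, $z_e=X_e(1-a\rho_e)$ and $z'_e=X_e(1-(a-a')\rho_e)$, so
\[
\ln\frac{z'_e}{z_e}=\int_{a-a'}^{a}\frac{\rho_e}{1-t\rho_e}\,dt\ge a'\rho_e .
\]
Substitute both estimates into \eqref{eq:phi}, and apply \eqref{eq:pairing} with $\vec f=\vec x^*$. Since $\energy/\opt\ge(1+\eps)\lambda$, this gives
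\[
\Phi(\vec z)-\Phi(\vec z')\ge a'\Big(\tfrac43(1-\lambda)+\frac{\energy}{\opt}-1\Big)\ge a'\big(\tfrac13(1-\lambda)+\eps\lambda\big)\ge a'\eps/3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Sort the nodes increasingly. Zero lead implies $\gamma_i\ge\beta_1+\dots+\beta_i$. Put $\alpha_{il}:=\beta_l$ for $l<i$, $\alpha_{il}:=0$ for $l>i$, and $\alpha_{ii}:=\gamma_i-\sum_{l<i}\beta_l\in[\beta_i,1]$. With $\vec z_0:=\vec x$, an exact step takes the form
\[
\vec X_i=\vec z_{i-1}+h\alpha_{ii}\vec F(\vec X_i),\qquad \vec z_i=\vec z_{i-1}+h\beta_i\vec F(\vec X_i),\qquad \vec x'=\vec z_\nu .
\]
For $h=1/2$, Lemma~\ref{lem:prox} gives existence and uniqueness, and shows that the cost of the points $\vec z_i$ never increases. Since $\vec z_{i-1}>\vec 0$, we have $h\vec F(\vec X_i)\le\vec X_i/\beta_i$, which is the claimed tameness.

If $\cost(\vec x_k)>(1+\eps)\opt$, then each of the first $k$ steps has decreased $\Phi$ by at least $\eps/6$. As $\Phi(\vec x_k)>0$, this forces $k<6\Phi(\vec s)/\eps$.
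\end{proof}

\section{Explicit and collocation methods}
\label{sec:simple}
In this last section the steps are exact, and one stiff pair of variables is enough.

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Now let $K:=Q^3$, and consider
\[
\min\ v+w+K^{-2}(y+\bar y)\qquad\text{s.t. } y+\bar y=1,\quad w-y/K=1,\quad v,w,y,\bar y\ge0 .
\]
Start from $v=1$ and $y=1/K$. The optimum has $v=y=0$, so $\opt=1+o(1)$ and $\Phi(\vec s)=2\ln2+o(1)$. Solving \eqref{eq:ohm} together with $\vec A\vec F=\vec 0$ gives
\[
\rho_y=-\kappa\bar y,\qquad \rho_{\bar y}=\kappa y,\qquad\text{where}\quad\kappa=\frac{K}{1+y\bar y/w}\ge\tfrac45K .
\]
Every feasible point costs at least $v+1$. By Lemma~\ref{lem:payload}, it suffices to show that every step has size $O(Q^{-2})$.

(a) Since $\dot y<0$ and the weights are positive, all iterates have $y\le1/K$. In a given step, put $f_i:=-h\dot y(\vec X_i)/y(\vec x)>0$. Positivity of $y(\vec x')$ means that $\sum_i\beta_if_i<1$. Hence $y(\vec X_i)=O(1/K)$ and $\bar y(\vec X_i)\ge1/2$, and so
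\[
0<1-\sum_l\alpha_{il}f_l=\frac{y(\vec X_i)}{y(\vec x)}\le\frac{5f_i}{2hK}\le\frac{5}{2\beta_ihK}.
\]
The set of vectors $\vec f\ge\vec 0$ with $\sum_i\beta_if_i\le1$ is compact. Therefore $h=O(1/K)$, unless this set contains a vector with $\sum_l\alpha_{il}f_l=1$ for all $i$.

An explicit tableau has no such vector, because its first row is zero. Suppose that a collocation method has one, and let $\pi$ be the polynomial of degree at most $\nu$ with $\pi(0)=0$ and $\pi'(\gamma_i)=f_i$. Then $\pi(\gamma_i)=\sum_l\alpha_{il}f_l=1$ and $\pi(1)=\sum_i\beta_if_i\le1$. It follows that the nodes are nonzero and that $\pi(t)=1-\prod_i(1-t/\gamma_i)$. The derivative of this polynomial alternates in sign at the nodes, so $\vec f\ge\vec 0$ forces $\nu=1$. Finally, $\pi(1)\le1$ forces $\gamma_1=1$, and the method is implicit Euler.

(b) The first stage is $\vec x$ itself. If $y(\vec x)\ge1/2$, then $\rho_{\bar y}\ge2K/5$ there, and tameness gives $h=O(Q/K)$. Otherwise $\rho_y\le-2K/5$. All stages before the first one with a positive node equal $\vec x$. That stage, or $\vec x'$ if there is none, equals $\vec x+\gamma h\vec F(\vec x)$ for a constant $\gamma>0$. Its positivity gives $h=O(1/K)$.
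\end{proof}

\end{document}
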